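\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sh}{sh}

\title{A Worst-case Mahler Measure Determines the Coarsest Quantization Density for Data-driven Absolute Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How coarse can a logarithmic quantizer be if the feedback must stabilize every linear system consistent with noisy data? We determine the exact limit for systems with $m$ inputs and a known or unknown input matrix, assuming that the state is measured and that the data have full rank and permit quadratic stabilization without quantization. Stability is meant in the absolute sense, in which the model error and the quantization errors are only known to obey energy bounds. We prove that $\ell\ge m$ quantizers with sector bound $\delta$ suffice if and only if $\delta^\ell\gamma^\star<1$. Here $\gamma^\star$ is the largest Mahler measure over an explicit matrix ellipsoid, obtained from the data through one Riccati equation. Necessity holds for all causal encoders and decoders, including nonlinear and time-varying ones, while a linear pair of the order of the plant proves sufficiency. The key step is a bounded real lemma for the Mahler measure, which expresses $\gamma^\star$ as the value of a geodesically convex minimization. Examples show that the earlier bounds, from static feedback and from the unstable eigenvalues of the consistent systems, can each miss $\gamma^\star$ by an arbitrarily large factor.
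\end{abstract}

\section{Introduction}

A central result of quantized control says that the precision needed for feedback depends on a single number. For a known single-input system, quadratic stabilization is possible through a logarithmic quantizer with sector bound $\delta$ exactly when $\delta M(A)<1$ \cite{elia,fu}. The number
$$
M(A)=\prod_i\max\{1,|\lambda_i(A)|\}
$$
is the Mahler measure of the state matrix.

Zhao, Li and You \cite{zhao} asked what becomes of this law when the model is replaced by noisy data, which only confine $A$ to a set $\Sigma$. For a single input, a known input matrix and a static gain, they found the coarsest density that a common bounded real inequality can certify, by Semi-definite Programming (SDP). They also exchanged the order of a min-max problem to obtain the necessary condition $\delta\max_{A\in\Sigma}M(A)<1$. The two conditions do not meet. This leaves open what the true limit is, whether it is still a Mahler measure, and which feedback structure attains it.

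In this paper, we answer these questions for absolute stabilization, where the model and quantization errors are treated as signals with bounded energy gain. The controllers of \cite{zhao} are stabilizing in this sense. Suppose that the data have full rank and permit quadratic stabilization without quantization. One Riccati equation then produces three matrices $\tilde A,\tilde E,\tilde F$, and we show that
\begin{equation}\label{equ:intro}
\begin{aligned}
\gamma^\star&=\max_{\|\Delta\|\le1}M\left(\begin{bmatrix}\tilde A&0\\0&0\end{bmatrix}+\begin{bmatrix}\tilde E&0\\0&I_n\end{bmatrix}\Delta\begin{bmatrix}\tilde F&0\\0&I_n\end{bmatrix}\right)\\
&=\inf_{P>0}M\big((P+\tilde F^\top\tilde F)(\tilde AP^{-1}\tilde A^\top+\tilde E\tilde E^\top)\big)^{1/2}
\end{aligned}
\end{equation}
takes over the role of $M(A)$. For a system with $m$ inputs, absolute stabilization through $\ell\ge m$ quantizers with sector bound $\delta$ is possible if and only if $\delta^\ell\gamma^\star<1$. The first line of \eqref{equ:intro} yields the converse for arbitrary causal encoders and decoders. The second line yields a linear design. Their equality is a result of independent interest, since it extends the bounded real lemma from a test of stability to an exact formula for the worst-case degree of instability.

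\subsection{Related work}

\textbf{Quantized control.} The formula for known single-input systems is due to Elia and Mitter \cite{elia}, who also quantized the innovation of an estimator. Fu and Xie \cite{fu} recast it by the sector bound method. Qiu, Gu and Chen \cite{qiu} showed that, when precision can be allocated among several inputs, the product of the sector bounds is limited by $1/M(A)$. For uncertain systems, sector bound designs and bounds on the density appear in \cite{fu2,kang}. Our converse builds on the volume argument behind the data-rate theorem \cite{nair}. The separation into control, estimation and sensor design resembles the solution of LQG control with minimum directed information \cite{tanaka}. Rate-cost trade-offs in $\mathcal H_\infty$ control, with a converse for scalar systems, were recently studied in \cite{malik}.

\textbf{Direct data-driven control.} We use the noise model and the matrix ellipsoids of \cite{waarde,bisoffi}. Beyond \cite{zhao}, superstabilizing gains under logarithmic input quantization are designed in \cite{miller}, and gains learned from quantized data are combined with a zooming quantizer in \cite{li}. These works fix a feedback structure and certify it. We optimize over the structure as well.

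\textbf{Robust control and instability measures.} The worst-case Mahler measure over polytopes is studied in \cite{chesi}, and entropy bounds by singular values in an optimized metric are developed in \cite{kawan}. Our proof of \eqref{equ:intro} reads a worst-case perturbation from an optimal scaling, as Doyle did for the structured singular value \cite{doyle}. It minimizes over an orbit closure in the manner of Kempf and Ness \cite{kempf}. We also use the completion of squares from $\mathcal H_\infty$ control \cite{dgkf,basar} and the idea of the geometric mean decomposition \cite{gmd}. We are not aware of an earlier exact formula for the worst-case Mahler measure under norm-bounded dynamic uncertainty.

\section{Problem formulation}

Consider a linear system with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. An experiment provides the state matrices $X_-,X_+$ and the input matrix $U$, related by $X_+=AX_-+BU+W$ with unknown noise $W$. We treat two cases together. If $B$ is unknown, let $Z=[X_-^\top~~U^\top]^\top$ and $X_U=X_+$. If $B$ is known, we require it to have full column rank, and let $Z=X_-$ and $X_U=X_+-BU$.

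\begin{assum}\label{assum:data}
The matrix $Z$ has full row rank. The noise satisfies $[I~~W]\,\Phi\,[I~~W]^\top\ge0$ for a given symmetric matrix $\Phi$ whose lower right block $\Phi_{22}$ is negative definite.
\end{assum}

Define
$$
\begin{bmatrix}N_{11}&N_{12}\\N_{12}^\top&N_{22}\end{bmatrix}=\begin{bmatrix}I&X_U\\0&-Z\end{bmatrix}\Phi\begin{bmatrix}I&X_U\\0&-Z\end{bmatrix}^\top,\qquad E=(N_{11}-N_{12}N_{22}^{-1}N_{12}^\top)^{1/2}.
$$
Since $N_{22}<0$, completing the square shows that the consistent systems form the matrix ellipsoid
$$
\Sigma=\big\{[\hat A~~\hat B]+E\Delta[C~~D]~\big|~\|\Delta\|\le1\big\}.
$$
For unknown $B$, we have $[\hat A~~\hat B]=-N_{12}N_{22}^{-1}$ and $[C~~D]=(-N_{22})^{-1/2}$. For known $B$, these expressions give $\hat A$ and $C$, while $\hat B=B$ and $D=0$. Thus every system in $\Sigma$ has the form
\begin{equation}\label{equ:sys}
x^+=\hat Ax+\hat Bu+Ew,\qquad y=Cx+Du,
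\end{equation}
with the model error $w=\Delta y$. Here $x^+$ is the next state. In both cases, $[\hat B^\top~~D^\top]^\top$ has full column rank and $|y|\ge c_0|x|$ for some $c_0>0$. We write $|x|_P^2=x^*Px$, and call a matrix a contraction if its spectral norm is at most one.

\begin{assum}\label{assum:stab}
For some gain $\bar K$, the matrices $A+B\bar K$ with $[A~~B]\in\Sigma$ have a common strict quadratic Lyapunov function.
\end{assum}

This is informativity for quadratic stabilization, which can be tested by a linear matrix inequality \cite{waarde}. By the S-lemma, it is equivalent to the existence of $\bar K$ and $\bar\Pi>0$ such that
\begin{equation}\label{equ:strict}
|x^+|^2_{\bar\Pi}-|x|^2_{\bar\Pi}+|y|^2-|w|^2<0\quad\text{for }u=\bar Kx\text{ and all }(x,w)\ne0.
\end{equation}

A logarithmic quantizer with density $\rho\in(0,1)$ has the levels $0$ and $\pm\rho^j$, $j\in\mathbb Z$. It maps $v$ to a level $q=v+d$ with $|d|\le\delta|v|$, where $\delta=(1-\rho)/(1+\rho)$ is its sector bound. Our feedback path contains $\ell$ such quantizers, with sector bounds $\delta_1,\dots,\delta_\ell$, which are used in this order at each time step:
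$$
q_i(k)=v_i(k)+d_i(k),\qquad i=1,\dots,\ell .
$$
A \emph{coder} consists of an encoder and a decoder. The encoder chooses $v_i(k)$ as a function of $x(0),\dots,x(k)$ and of all quantizer outputs that precede $q_i(k)$. The decoder chooses $u(k)$ as a function of $q(0),\dots,q(k)$. These functions are Borel measurable and otherwise arbitrary. The static feedback of \cite{zhao} is the case $\ell=m=1$, $v=Kx$, $u=q$.

An unrestricted encoder could use the infinitely many levels of any quantizer as an infinite alphabet. The question is therefore meaningful only if the design relies on the sector bound alone. We express this by absolute stability, in the spirit of \cite{pus}.

\begin{definition}\label{def:abs}
A coder is \emph{absolutely stabilizing} if there is a constant $c>0$ with the following property. For all $x(0)$, all sequences $w,d$, all horizons $L$ and all $\nu\ge0$, the bounds
\begin{equation}\label{equ:iqc}
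\sum_{k<L}\big(|w|^2-|y|^2\big)\le\nu,\qquad\sum_{k<L}\big(d_i^2-\delta_i^2v_i^2\big)\le\nu\quad(i=1,\dots,\ell)
\end{equation}
imply $\sum_{k<L}(|x|^2+|u|^2+|v|^2)\le c\,(|x(0)|^2+\nu)$.
\end{definition}

The actual quantizers and all systems in $\Sigma$ satisfy \eqref{equ:iqc} with $\nu=0$, so such a coder drives their states to zero. The controllers of \cite{zhao} are absolutely stabilizing. Indeed, they come with a matrix $P>0$ for which $|x^+|_P^2-|x|_P^2+v^2-d^2/\delta^2$ is negative at all $(x,w,d)\neq0$ with $|w|\le|y|$. By the S-lemma, adding a positive multiple of $|y|^2-|w|^2$ makes this form negative definite, and it remains to sum over time.

Our goal is to find the sector bounds for which an absolutely stabilizing coder exists.

\section{Bounded real lemma for the Mahler measure}

In this section, we compute the worst-case Mahler measure under dynamic uncertainty. Let $A\in\mathbb R^{n\times n}$, $E\in\mathbb R^{n\times p}$ and $F\in\mathbb R^{m\times n}$ be arbitrary. For $j\ge0$ and a contraction $\Delta$ of size $(p+j)\times(m+j)$, define
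$$
A_\Delta=\diag(A,0)+\diag(E,I_j)\,\Delta\,\diag(F,I_j).
$$
This is the state matrix of $x^+=Ax+Er$, $s=Fx$, in feedback with the system
\begin{equation}\label{equ:pert}
\begin{bmatrix}r\\\zeta^+\end{bmatrix}=\Delta\begin{bmatrix}s\\\zeta\end{bmatrix},\qquad\zeta\in\mathbb R^j,
\end{equation}
whose energy gain is at most one. For $P>0$, let
$$
\psi(P)=M\big((P+F^\top F)(AP^{-1}A^\top+EE^\top)\big)^{1/2}.
$$
For any matrix $H$ with singular values $\sigma_i$, we write $\mu(H)=\prod_i\max\{1,\sigma_i\}$. Multiplication by a contraction does not increase $\mu$. For square $H$, Weyl's inequalities give $M(H)\le\mu(H)$.

\begin{theorem}\label{thm:dual}
For every $P>0$, every $j\ge0$ and every real or complex contraction $\Delta$, we have $M(A_\Delta)\le\psi(P)$. There is a real contraction $\Delta$ with $j=n$ such that
$$
M(A_\Delta)=\inf_{P>0}\psi(P).
$$
Moreover, $t\mapsto\log\psi(S^\top e^{2tG}S)$ is convex for every invertible $S$ and symmetric $G$. That is, $\log\psi$ is geodesically convex, and its local minima are global.
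\end{theorem}

\begin{proof}
For invertible $S$, let
$$
H_S=\begin{bmatrix}S\\F\end{bmatrix}\begin{bmatrix}AS^{-1}&E\end{bmatrix},\qquad\text{so that}\quad\mu(H_S)=\psi(S^\top S).
$$
Let $\mathcal O$ be the closure of the set of all $H_S$. Its elements have rank at most $n$, and it is invariant under the maps
\begin{equation}\label{equ:action}
H\mapsto\diag(e^{tG},I_m)\,H\,\diag(e^{-tG},I_p).
\end{equation}
Put $\mathcal L(H)=\diag(I_n,\Delta)\diag(H,I_j)$. Moving the factor $\diag([AS^{-1}~~E],I_j)$ from the right end of $\mathcal L(H_S)$ to the left end produces $A_\Delta$. Hence the two matrices have the same nonzero eigenvalues. By continuity,
\begin{equation}\label{equ:same}
M(A_\Delta)=M(\mathcal L(H))\quad\text{for all }H\in\mathcal O.
\end{equation}
Since $M(\mathcal L(H))\le\mu(\mathcal L(H))\le\mu(H)$, the first claim follows.

To prove the second claim, we first derive an optimality condition. For a positive integer $N$, the smooth function
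$$
f_N(H)=\frac1{2N}\log\det\big(I+(H^\top H)^N\big)
$$
satisfies $\log\mu\le f_N\le\log\mu+n/N$ on $\mathcal O$. It therefore has a minimizer on $\mathcal O$, and these minimizers are bounded in $N$. Write a minimizer as $\sum_{i=1}^n\sigma_ia_ib_i^\top$, with orthonormal singular vectors and decreasing singular values. Let $\bar a_i,\bar b_i$ consist of the first $n$ entries of $a_i,b_i$. The derivative of $f_N$ along \eqref{equ:action} at $t=0$ is
$$
\sum_i\theta_i\big(\bar a_i^\top G\bar a_i-\bar b_i^\top G\bar b_i\big),\qquad\theta_i=\frac{\sigma_i^{2N}}{1+\sigma_i^{2N}} .
$$
It vanishes for every symmetric $G$, so
\begin{equation}\label{equ:balance}
\sum_i\theta_i\bar a_i\bar a_i^\top=\sum_i\theta_i\bar b_i\bar b_i^\top .
\end{equation}
Let $N\to\infty$ along a subsequence on which $\sigma_i,a_i,b_i,\theta_i$ all converge, and use the same symbols for the limits. We obtain $H=\sum_i\sigma_ia_ib_i^\top\in\mathcal O$ and weights $\theta_i\in[0,1]$ satisfying \eqref{equ:balance}. Here $\theta_i=1$ if $\sigma_i>1$, and $\theta_i=0$ if $\sigma_i<1$. By continuity, $\mu(H)\ge\inf\psi$.

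Next, we construct $\Delta$. Let $j\le n$ be the number of indices with $\sigma_i\ge1$. If $j=0$, then $\inf\psi=1$ and any contraction will do. Otherwise, let $\mathsf U$ and $\mathsf V$ be the matrices with the orthonormal columns
$$
\begin{bmatrix}\sqrt{\theta_i}\,a_i\\\sqrt{1-\theta_i}\,\mathbf e_i\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}\sqrt{\theta_i}\,b_i\\\sqrt{1-\theta_i}\,\mathbf e_i\end{bmatrix},\qquad i=1,\dots,j,
$$
where $\mathbf e_i$ is the $i$-th unit vector of $\mathbb R^j$. Let $\Lambda=\diag(\sigma_1,\dots,\sigma_j)$. For $i\le j$, the inequality $\theta_i<1$ forces $\sigma_i=1$. Therefore $\diag(H,I_j)\mathsf V=\mathsf U\Lambda$.

Split $\mathsf U$ into its first $n$ rows $\mathsf U_1$ and the remaining rows $\mathsf U_2$, and split $\mathsf V$ likewise. By \eqref{equ:balance}, $\mathsf U_1\mathsf U_1^\top=\mathsf V_1\mathsf V_1^\top$. Hence $\mathsf U_1=\mathsf V_1O$ for an orthogonal matrix $O$, and
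$$
\mathsf U_2^\top\mathsf U_2=I-\mathsf U_1^\top\mathsf U_1=(\mathsf V_2O)^\top(\mathsf V_2O).
$$
Thus there is a real contraction $\Delta$ with $\Delta\mathsf U_2=\mathsf V_2O$. For this choice, $\mathcal L(H)\mathsf V=\mathsf VO\Lambda$. The range of $\mathsf V$ is invariant under $\mathcal L(H)$, and \eqref{equ:same} gives
$$
M(A_\Delta)\ge|\det(O\Lambda)|=\mu(H)\ge\inf\psi .
$$
Padding $\Delta$ with zeros makes $j=n$ without changing $M(A_\Delta)$.

Finally, $\mu(H)$ is the largest of the norms of the exterior powers $\wedge^iH$, $i\ge0$. Along \eqref{equ:action}, each of these powers is an entire function of $t$ whose norm depends only on the real part of $t$. The three lines theorem gives the last claim.
\end{proof}

The classical bounded real lemma asks whether some $H_S$ is a contraction. Theorem \ref{thm:dual} shows that the infimum of the volume expansion $\mu(H_S)$ is exactly the instability that a perturbation can cause. The memory $\zeta$ is needed only for singular values equal to one.

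\section{Sufficient and necessary condition for quantized stabilization}

In this section, we prove the main result. The model error in \eqref{equ:sys} is driven by the whole state and input. We first change variables so that it is driven only by the deviation of $u$ from an ideal feedback.

For $\Pi\ge0$ with $E^\top\Pi E<I$, define the Riccati map $\mathcal R$ by
\begin{equation}\label{equ:ric}
x^\top\mathcal R(\Pi)x=\min_u\max_w\big\{|y|^2-|w|^2+|x^+|_\Pi^2\big\},
\end{equation}
where $x^+$ and $y$ are given by \eqref{equ:sys}. Let $\Pi_0=0$ and $\Pi_{j+1}=\mathcal R(\Pi_j)$. The map $\mathcal R$ is monotone, and \eqref{equ:strict} gives $E^\top\bar\Pi E<I$ and $\mathcal R(\bar\Pi)\le\bar\Pi$. Hence $\Pi_j$ increases to a limit $\Pi\le\bar\Pi$. Since $|y|\ge c_0|x|$, we have $\Pi\ge\Pi_1>0$. Set
\begin{align*}
\Gamma&=I-E^\top\Pi E, & [\tilde A~~\tilde B]&=(I+E\Gamma^{-1}E^\top\Pi)[\hat A~~\hat B], & \tilde E&=E\Gamma^{-1/2},\\
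\Omega&=D^\top D+\hat B^\top\Pi\tilde B, & K&=-\Omega^{-1}(D^\top C+\hat B^\top\Pi\tilde A), & \tilde F&=-\Omega^{1/2}K .
\end{align*}
Both $\Gamma$ and $\Omega$ are positive definite. So $\mathcal R$ is continuous at $\Pi$, and $\Pi=\mathcal R(\Pi)$. Introduce the signals
$$
s=\Omega^{1/2}(u-Kx),\qquad r=\Gamma^{1/2}w-\Gamma^{-1/2}E^\top\Pi(\hat Ax+\hat Bu).
$$
Substituting into \eqref{equ:sys} and completing the squares in \eqref{equ:ric}, we obtain
\begin{gather}
x^+=\tilde Ax+\tilde Bu+\tilde Er,\qquad s=\tilde Fx+\Omega^{1/2}u,\label{equ:new}\\
|x^+|_\Pi^2-|x|_\Pi^2+|y|^2-|w|^2=|s|^2-|r|^2 .\label{equ:square}
\end{gather}
From now on, $\tilde A_\Delta$ and $\psi$ refer to the triple $(\tilde A,\tilde E,\tilde F)$, and
$$
\gamma^\star=\max_{\|\Delta\|\le1}M(\tilde A_\Delta)=\inf_{P>0}\psi(P)
$$
is the common value in Theorem \ref{thm:dual}. The first lemma is a standard fact of $\mathcal H_\infty$ control \cite{basar}. We give a proof that covers the case $D=0$.

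\begin{lemma}\label{lem:schur}
All eigenvalues of $A_K=\tilde A+\tilde BK$ lie in the open unit disc.
\end{lemma}

\begin{proof}
Let $A_Kx_0=\lambda x_0$ with $x_0\ne0$, and extend all quadratic forms to complex vectors. Put $Y_j=\Pi-\Pi_j\ge0$. Choosing $u=Kx$ in the definition of $\mathcal R(\Pi_j)$ and using \eqref{equ:square}, we get
$$
|x_0|^2_{Y_{j+1}}\ge\min_r\big\{|r|^2+|\lambda x_0+\tilde Er|^2_{Y_j}\big\}\ge\frac{|\lambda|^2|x_0|^2_{Y_j}}{1+\|\tilde E\|^2\|Y_j\|}.
$$
Since $Y_0>0$ and $Y_j\to0$, this rules out $|\lambda|>1$.

Suppose that $|\lambda|=1$, and consider the space of triples $(x,u,w)$ with $x^+=\lambda x$. On this space, the Hermitian form $|y|^2-|w|^2$ equals $|s|^2-|r|^2$. The triple $t_0=(x_0,Kx_0,w_0)$ with $r=0$ belongs to the space and lies in the kernel of the form. In particular, $|w_0|\ge c_0|x_0|>0$. As $\hat A+\hat B\bar K$ is stable, the space also contains a triple $t_1=(x_1,\bar Kx_1,w_0)$. The form is negative at $t_1$ by \eqref{equ:strict}. However, it takes the same value at $t_1-t_0$, where $w=0$ and the form is nonnegative. This is a contradiction.
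\end{proof}

The next lemma turns a nearly optimal $P$ into two ellipsoids for the estimation error, one before and one after transmission. They differ in at most $m$ directions, which is why $m$ quantizers suffice.

\begin{lemma}\label{lem:rank}
For every $\gamma>\gamma^\star$, there are matrices $Q\ge R>0$ such that $1\le\rank(Q-R)\le m$, $\det Q<\gamma^2\det R$, and
\begin{equation}\label{equ:diss}
|\tilde Ae+\tilde Er|^2_{Q^{-1}}+|\tilde Fe|^2<|e|^2_{R^{-1}}+|r|^2\quad\text{for all }(e,r)\ne0.
\end{equation}
\end{lemma}

\begin{proof}
Choose $P>0$ with $\psi(P)<\gamma$. Diagonalize $(P+\tilde F^\top\tilde F)^{-1}$ and $\tilde AP^{-1}\tilde A^\top+\tilde E\tilde E^\top+\epsilon I$ by a common congruence, and let $Q$ be their entrywise maximum in these coordinates. For small $\epsilon>0$, this gives
\begin{equation}\label{equ:QR}
R=(P+\tilde F^\top\tilde F)^{-1}\le Q,\qquad\tilde AP^{-1}\tilde A^\top+\tilde E\tilde E^\top<Q,\qquad\det Q<\gamma^2\det R .
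\end{equation}
The first two relations imply \eqref{equ:diss} by a Schur complement. It remains to reduce the rank of $Q-R$ while keeping \eqref{equ:QR}.

For $S\ge0$, let $\sh(S)=S-S\tilde F^\top(\tilde FS\tilde F^\top)^\dagger\tilde FS$. Then $0\le\sh(S)\le S$, $\tilde F\sh(S)=0$ and $\rank(S-\sh(S))\le m$. The map $\sh$ is monotone because $a^\top\sh(S)a=\min_b|a+\tilde F^\top b|_S^2$. Define increasing sequences by
$$
Y_0=0,\qquad S_j=\tilde AY_j\tilde A^\top+Q-R,\qquad Y_{j+1}=\sh(S_j).
$$
Since $\tilde FY_j=0$, we have $\tilde AY_j=A_KY_j$, and so $S_{j+1}\le A_KS_jA_K^\top+Q-R$. By Lemma \ref{lem:schur}, the sequences are bounded. Thus $Y_j$ converges to some $Y\ge0$ with $\tilde FY=0$. Put
$$
P'=(P^{-1}+Y)^{-1},\qquad R'=R+Y,\qquad Q'=Q+\tilde AY\tilde A^\top .
$$
Then $Q'-R'=\lim_j(S_j-Y_{j+1})$ is positive semi-definite and has rank at most $m$. The matrix inversion lemma and $\tilde FY=0$ give $R'=(P'+\tilde F^\top\tilde F)^{-1}$. The second relation in \eqref{equ:QR} is preserved, as both sides increase by $\tilde AY\tilde A^\top$. For the third, \eqref{equ:QR} implies $\tilde A^\top Q^{-1}\tilde A\le P\le R^{-1}$, so that
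$$
\frac{\det Q'}{\det Q}=\det\big(I+Y^{1/2}\tilde A^\top Q^{-1}\tilde AY^{1/2}\big)\le\det\big(I+Y^{1/2}R^{-1}Y^{1/2}\big)=\frac{\det R'}{\det R}.
$$
Hence $(P',Q',R')$ satisfies \eqref{equ:QR}. If $Q'=R'$, we add to $Q'$ a small positive semi-definite matrix of rank one.
\end{proof}

The last lemma limits what an arbitrary coder can achieve for a fixed plant.

\begin{lemma}\label{lem:volume}
Let a coder control the plant $\xi^+=\mathcal A\xi+\mathcal Bu$, where $x$ is a subvector of $\xi$. Suppose that for each $\nu\ge0$, the quantity $|\xi(L)|^2+\sum_{k<L}|v|^2$ is bounded uniformly over all $L$, all $|\xi(0)|\le1$ and all $d$ with $\sum_{k<L}(d_i^2-\delta_i^2v_i^2)\le\nu$ for every $i$. Then $M(\mathcal A)\prod_i\delta_i\le1$.
\end{lemma}

\begin{proof}
We take $\xi(0)$ and $q(0),\dots,q(L-1)$ as free variables. They determine $u$, $\xi$, $v$ and $d=q-v$. With $\eta_i=q_i-(1-\delta_i^2)v_i$, direct expansion gives
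\begin{equation}\label{equ:shift}
(1-\delta_i^2)(d_i^2-\delta_i^2v_i^2)=\eta_i^2-\delta_i^2q_i^2 .
\end{equation}
Let $L=J^2$, and divide the horizon into $J$ blocks of length $J$. Write $q_i^j,\eta_i^j\in\mathbb R^J$ for the $j$-th blocks of $q_i,\eta_i$. Define the radii
$$
b_{i,1}=1,\qquad b_{i,j+1}=\max\{\delta_i|q_i^j|,\,J^{-1/2}\}.
$$
Let $\mathcal S$ be the set of all $(\xi(0),q)$ with $|\xi(0)|\le1$ and $|\eta_i^j|\le b_{i,j}$ for all $i,j$. On $\mathcal S$, the sum of \eqref{equ:shift} over $k<L$ is at most $2$. By the hypothesis, there is a constant $c_1\ge1$, independent of $J$, such that $|\xi(L)|\le c_1$ and $|q_i^j|\le c_1$ on $\mathcal S$.

Let $\omega_J$ be the volume of the unit ball in $\mathbb R^J$. We evaluate
$$
\mathcal I=\int_{\mathcal S}\prod_{i=1}^\ell\prod_{j=1}^J\frac1{\omega_Jb_{i,j}^J}\,\mathrm d\xi(0)\,\mathrm dq
$$
in two orders. First, fix $\xi(0)$. Each entry of $\eta$ is the corresponding entry of $q$ minus a function of earlier entries of $q$. Given the earlier blocks, the map from block $j$ of $q$ to block $j$ of $\eta$ is therefore a volume-preserving bijection, and the radii $b_{i,j}$ are fixed. Integrating from the last block to the first shows that $\mathcal I$ is the volume of the unit ball of initial states. In particular, it is positive and independent of $J$.

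Second, fix $q$. This fixes the integrand and all inputs, so $\xi(L)-\mathcal A^L\xi(0)$ is a constant vector. By a singular value decomposition, the initial states with $|\xi(0)|\le1$ and $|\xi(L)|\le c_1$ occupy a volume of at most $c_2/\mu(\mathcal A^L)\le c_2M(\mathcal A)^{-L}$, where $c_2$ is independent of $J$. The remaining integral over the balls $|q_i^j|\le c_1$ factorizes. Pairing $q_i^j$ with $b_{i,j+1}$ for $j<J$ gives the factor
$$
\int_{|a|\le c_1}\frac{\mathrm da}{\omega_J\max\{\delta_i|a|,J^{-1/2}\}^J}\le\delta_i^{-J}\big(1+J\log(c_1\sqrt J)\big).
$$
Pairing $q_i^J$ with $b_{i,1}$ gives the factor $c_1^J$. Altogether,
$$
\mathcal I\le c_2\Big(M(\mathcal A)\prod_i\delta_i\Big)^{-J^2}\Big(c_1+c_1J\log(c_1\sqrt J)\Big)^{\ell J}.
$$
If $M(\mathcal A)\prod_i\delta_i>1$, the right side tends to zero as $J\to\infty$, which is impossible.
\end{proof}

We are now ready to state the main result.

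\begin{theorem}\label{thm:main}
Let Assumptions \ref{assum:data} and \ref{assum:stab} hold, and let $\ell\ge m$. An absolutely stabilizing coder with $\ell$ quantizers of sector bound $\delta$ exists if and only if
$$
\delta^\ell\gamma^\star<1 .
$$
In that case, the encoder and the decoder can be chosen linear and time-invariant, with a shared state of dimension $n$. The resulting quantized closed loop is exponentially stable, with one quadratic Lyapunov function for all systems in $\Sigma$. Moreover, for any number of quantizers and any sector bounds, absolute stabilization requires $\gamma^\star\prod_i\delta_i<1$.
\end{theorem}

\begin{proof}
We begin with the ``if'' part. Apply Lemma \ref{lem:rank} with $\gamma=\delta^{-\ell}$, and define $\delta_0$ by $\det Q/\det R=\delta_0^{-2\ell}$. Then $\delta<\delta_0<1$. We claim that there are vectors $h_1,\dots,h_\ell$ such that
$$
P_0=Q^{-1},\qquad P_i=P_{i-1}+h_ih_i^\top,\qquad P_\ell=R^{-1},\qquad1+h_i^\top P_{i-1}^{-1}h_i=\delta_0^{-2}.
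$$
Suppose that $R^{-1}-P_{i-1}=HH^\top$, where $H$ has $j=\ell-i+1$ columns, and that $\det R^{-1}/\det P_{i-1}=\delta_0^{-2j}$. This holds for $i=1$ because $\rank(Q-R)\le\ell$. The $j\times j$ matrix $I+H^\top P_{i-1}^{-1}H$ has determinant $\delta_0^{-2j}$, so its quadratic form equals $\delta_0^{-2}$ at some unit vector $a$. Take $h_i=Ha$. The remainder $H(I-aa^\top)H^\top$ has a factor with $j-1$ columns, and the claim follows by induction.

Let $g_i=P_{i-1}^{-1}h_i/(h_i^\top P_{i-1}^{-1}h_i)$. Both ends of the feedback path keep an estimate $\hat x$, initialized at zero. At each time step they set $\hat x_0=\hat x$, and the coder runs
\begin{equation}\label{equ:coder}
v_i=h_i^\top(x-\hat x_{i-1}),\qquad\hat x_i=\hat x_{i-1}+g_iq_i,\qquad u=K\hat x_\ell,\qquad\hat x^+=A_K\hat x_\ell .
\end{equation}
Write $e_i=x-\hat x_i$. Then $e_{i-1}=g_iv_i+e'$ and $e_i=-g_id_i+e'$ for a vector $e'$ with $h_i^\top e'=0$, and hence also $g_i^\top P_{i-1}e'=0$. With $\tau=1/(1-\delta_0^2)$, it follows that
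$$
|e_i|^2_{P_i}-|e_{i-1}|^2_{P_{i-1}}=\tau(d_i^2-\delta_0^2v_i^2).
$$
By \eqref{equ:new} and \eqref{equ:coder},
$$
s=\tilde Fe_\ell,\qquad e_0^+=\tilde Ae_\ell+\tilde Er,\qquad x^+=A_Kx-\tilde BKe_\ell+\tilde Er .
$$
Let $V_0=|x|_\Pi^2+|e_0|^2_{Q^{-1}}$. Combining these relations with \eqref{equ:square} and \eqref{equ:diss} gives, for some $\epsilon_0>0$,
$$
V_0^+-V_0+|y|^2-|w|^2+\tau\sum_i(\delta^2v_i^2-d_i^2)\le-\epsilon_0\big(|e_\ell|^2+|r|^2+|v|^2\big).
$$
By Lemma \ref{lem:schur}, $A_K$ has a quadratic Lyapunov function. Adding a small multiple of it, evaluated at $x$, to $V_0$ yields a function $V$ for which the right side is negative definite in $(x,e_\ell,r,v)$. The relations $d_i=-h_i^\top e_i$ and $e_{i-1}=e_i+g_i(v_i+d_i)$ show that $\hat x$ and $u$ are linear functions of $(x,e_\ell,v)$. Therefore, for some $\epsilon>0$,
$$
V^+-V+|y|^2-|w|^2+\tau\sum_i(\delta^2v_i^2-d_i^2)\le-\epsilon\big(|x|^2+|\hat x|^2+|u|^2+|v|^2\big).
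$$
Summing over time proves absolute stabilization. For a system in $\Sigma$ and the actual quantizers, we have $|w|\le|y|$ and $|d_i|\le\delta|v_i|$. So $V$ is the required Lyapunov function.

For the ``only if'' part, it suffices to prove the last assertion. Take an absolutely stabilizing coder and a real contraction $\Delta$ with $M(\tilde A_\Delta)=\gamma^\star$. Let $r$, and hence $w$, be generated by \eqref{equ:pert}. By \eqref{equ:new}, $\xi=(x,\zeta)$ is then the state of a linear plant with input $u$ and state matrix $\tilde A_\Delta$. We check the hypothesis of Lemma \ref{lem:volume}.

Let $|\xi(0)|\le1$, and let $d$ satisfy the bounds in \eqref{equ:iqc} at time $L$. From $|r|^2+|\zeta^+|^2\le|s|^2+|\zeta|^2$ and \eqref{equ:square}, we get
$$
\sum_{k<L}\big(|w|^2-|y|^2\big)\le1+|x(L)|_\Pi^2 .
$$
Continue the trajectory for $j\ge1$ further steps with $d=0$. At time $L+i$, let $w$ attain the inner maximum in \eqref{equ:ric} for the matrix $\Pi_{j-1-i}$ and the input chosen by the decoder. Whatever these inputs are,
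$$
\sum_{L\le k<L+j}\big(|w|^2-|y|^2\big)\le-|x(L)|^2_{\Pi_j}.
$$
Since $\Pi_j\to\Pi$, for large $j$ all the bounds \eqref{equ:iqc} hold at time $L+j$ with $\max\{\nu,2\}$ in place of $\nu$. Definition \ref{def:abs} then bounds $\sum_{k\le L}(|x|^2+|u|^2+|v|^2)$ independently of $L$. It also bounds $|\zeta(L)|^2\le1+\sum_{k<L}|s|^2$. Lemma \ref{lem:volume} now gives $\gamma^\star\prod_i\delta_i\le1$.

To make the inequality strict, increase each $\delta_i^2$ by a small $\epsilon\le1/(2c)$. Signals that satisfy the new bounds with $\nu$ satisfy the old ones with $\nu+\epsilon\sum_{k<L}|v|^2$. Hence the coder remains absolutely stabilizing, with constant $2c$. Applying the non-strict inequality to the larger sector bounds finishes the proof.
\end{proof}

\section{Coarsest quantization density}

In this section, we discuss the limit given by Theorem \ref{thm:main}, under the same assumptions. With one quantizer per input, absolute stabilization is possible exactly for the densities
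$$
\rho>\rho^\star=\frac{(\gamma^\star)^{1/m}-1}{(\gamma^\star)^{1/m}+1}.
$$
If the data determine the system, then $E=0$, $\tilde A=A$ and $\gamma^\star=M(A)$. For $m=1$, we recover the density of \cite{elia}. In general, every $P$ gives an upper bound on $\gamma^\star$ together with a coder, and every $\Delta$ gives a lower bound. A computed design can thus be checked for near-optimality.

For $m=1$ and known $B$, let $1/\gamma_{\rm st}$ be the optimal value of the SDP in \cite{zhao}. Then
\begin{equation}\label{equ:chain}
\max_{[A~B]\in\Sigma}M(A)\le\gamma^\star\le\gamma_{\rm st}.
\end{equation}
The right inequality holds because the controllers of \cite{zhao} are absolutely stabilizing. The left one follows by applying Lemma \ref{lem:volume} to each system in $\Sigma$ and the coders of Theorem \ref{thm:main}.

The proof also explains why the max-min bound on the left is not tight. A coder that is absolutely stabilizing must also control the plants \eqref{equ:pert}, \eqref{equ:new}, which need not belong to $\Sigma$. In any sinusoidal steady state of such a plant, $|r|\le|s|$, and so $|w|\le|y|$ by \eqref{equ:square}. Each of these steady states is therefore explained by a complex perturbation $w=\Delta y$ of admissible size, but the perturbation changes with the frequency. This enlargement of an uncertainty set is familiar from the $\nu$-gap metric \cite{vinnicombe}. Over the enlarged set, the max-min bound is exact.

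The value $\gamma^\star$ can be located within one bit per input without any optimization. Let $G(z)=\tilde F(zI-\tilde A)^{-1}\tilde E$, and let $\int$ denote the average over the unit circle.

\begin{theorem}\label{thm:integral}
Under Assumptions \ref{assum:data} and \ref{assum:stab}, the number $\gamma_0=M(\tilde A)\exp\int\log\mu(G(z))$ satisfies $\gamma_0\le\gamma^\star\le2^m\gamma_0$.
\end{theorem}

\begin{proof}
Let $\|\Delta\|<1$, and let $T(z)$ be the transfer matrix of \eqref{equ:pert}. It is a contraction on the unit circle. A Schur complement and Jensen's formula give
\begin{equation}\label{equ:jensen}
\log M(\tilde A_\Delta)=\log M(\tilde A)+\int\log|\det(I_m-GT)| .
\end{equation}
Since $|\det(I_m-GT)|\le2^mM(GT)\le2^m\mu(G)$, the upper bound follows by continuity in $\Delta$.

For the lower bound, let $T_*(z)$ be the adjoint of the polar factor of $G(z)$, so that $\|T_*\|\le1$ and $GT_*=(GG^*)^{1/2}$. Let $T_N$ be $1-1/N$ times the $N$-th Fej\'er mean of $T_*$. Then $T_N\to T_*$ almost everywhere. For each real $\varphi$, the function $e^{\mathrm i\varphi}z^{-N}T_N(z)$ is a polynomial in $z^{-1}$ with $\mathcal H_\infty$ norm less than one. By the classical bounded real lemma, it is the transfer matrix of \eqref{equ:pert} for a complex $\Delta$ with $\|\Delta\|<1$. Theorem \ref{thm:dual} gives $M(\tilde A_\Delta)\le\gamma^\star$. Averaging \eqref{equ:jensen} over $\varphi$ and using Jensen's formula again, we obtain
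$$
\log\gamma^\star\ge\log M(\tilde A)+\int\log M(GT_N).
$$
As $M(GT_*)=\mu(G)$, Fatou's lemma completes the proof.
\end{proof}

\section{Examples}

In this section, two examples solved by hand show that each inequality in \eqref{equ:chain} can lose an arbitrarily large factor.

\begin{example}
Let $n=m=1$, let $B=1$ be known, and let the data confine $A$ to $[a-\varepsilon,a+\varepsilon]$ with $a>1$ and $0<\varepsilon<1$. Take $E=\varepsilon$, $C=1$ and $D=0$. Then $\Pi=1$, $K=-a$, $\tilde A=a/(1-\varepsilon^2)$ and $\tilde E\tilde F=\varepsilon a/(1-\varepsilon^2)$. Minimizing $\psi$ gives
$$
\gamma^\star=\tilde A+\tilde E\tilde F=\frac a{1-\varepsilon}.
$$
This diverges as $\varepsilon\to1$, whereas the largest Mahler measure in $\Sigma$ is only $a+\varepsilon$.
\end{example}

\begin{example}
Let $\kappa>4$ and $0<\varepsilon<1$, and take
$$
\hat A=\begin{bmatrix}1-\varepsilon&0\\\kappa&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad E=\varepsilon I,\qquad C=\tfrac12I,\qquad D=0 .
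$$
The consistent state matrices form the ball of radius $\varepsilon/2$ around $\hat A$, which contains unstable matrices. Assumption \ref{assum:stab} holds with $\bar K=[-\kappa~~0]$.

A static gain $[k_1~~k_2]$ certified by \cite{zhao} makes $A+tB[k_1~~k_2]$ stable for every consistent $A$ and every $|t-1|\le\delta$. The choice $A=\hat A$ gives $|tk_2|<1$. Next, set the upper right entry of $A$ to $\pm\varepsilon/2$. The characteristic polynomial must be positive at $z=1$, which gives $|\kappa+tk_1|<2(1-tk_2)<4$. Taking $t=1$ and $t=1\pm\delta$ yields $|k_1|>\kappa-4$ and $\delta|k_1|<4$. Hence $\gamma_{\rm st}\ge(\kappa-4)/4$ for every $\varepsilon$.

Now fix any $\delta<1$, and consider the coder
$$
v=x_1-\hat x,\qquad u=-\kappa(\hat x+q),\qquad\hat x^+=(1-\varepsilon)(\hat x+q),\qquad\hat x(0)=0 .
$$
It gives $u=-\kappa(x_1+d)$ and
$$
x_1^+=(1-\varepsilon)x_1+\varepsilon w_1,\qquad x_2^+=-\kappa d+\varepsilon w_2,\qquad v^+=-(1-\varepsilon)d+\varepsilon w_1 .
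$$
Up to multiples of $|x(0)|^2$, sums over any horizon therefore satisfy
$$
\sum|y|^2\le\tfrac12\sum|w|^2+\tfrac12\kappa^2\sum d^2,\qquad\sum v^2\le\sum d^2+\varepsilon\sum|w|^2 .
$$
Let $\tau=\kappa^2/(1-\delta^2)$ and $\varepsilon\le1/(4\tau)$. Adding the first bound in \eqref{equ:iqc} to $\tau$ times the second, we find that $\frac14\sum|w|^2+\frac12\kappa^2\sum d^2$ is at most a multiple of $|x(0)|^2+\nu$. So the coder is absolutely stabilizing, and $\gamma^\star\to1$ as $\varepsilon\to0$. For large $\kappa$ and sufficiently small $\varepsilon$, the static design needs a density close to $1$, while $\rho^\star$ is close to $0$.
\end{example}

\section{Conclusion}

We have determined the coarsest quantization density for absolute stabilization from full-rank noisy data that permit quadratic stabilization. It is given by a worst-case Mahler measure, which a bounded real lemma converts into a geodesically convex problem. No causal coder improves on this limit, and a linear coder with one quantizer per input approaches it.

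Several questions remain. Our converse concerns absolute stabilization, and does not apply to designs that exploit the exact quantizer levels or the constancy of the unknown parameters. With fewer quantizers than inputs, or with prescribed unequal densities, we have only a necessary condition. We have not bounded the running time needed to compute $\gamma^\star$. It would also be interesting to treat encoders that measure only an output of the system.

\end{document}
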